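\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newcommand{\Pm}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Sh}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{High dimensional change-point detection:\\ how many graphs are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online detector should find a change quickly whatever its size. In high dimension it is common to slide several windows along the data, map each window to a sum of squared distances, and compare the results with thresholds. We study how many such graph spanning distances are needed when the edge weights are arbitrary. Consider Gaussian mean changes whose optimal delays range from $n_0$ to $n_1$. The best rule that thresholds $K=o(\log(n_1/n_0))$ spanning distances is slower than the best unrestricted detector by a factor asymptotic to $\sqrt{\log(n_1/n_0)/(2K)}$. A rule that also reads past values does much better. We construct a single graph whose spanning distance, scanned with pivotal thresholds, detects changes of all these sizes within $\pi/2+o(1)$ times the optimal delay. If the dimension exceeds the monitoring horizon by more than a logarithmic factor, no single graph with any stopping rule improves on $\pi/2$, and with $K$ graphs the relative excess delay is of order $K^{-2}$, up to a factor $\log^2K$. The barrier $\pi/2$ disappears when the dimension is well below the delays.
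\end{abstract}

\tableofcontents

\section{Introduction}

Change-point detection (CPD) is used to monitor markets, sensor networks and biological signals, where each observation may have more coordinates than there are observations. A convenient strategy is to map the recent data to a few real numbers and monitor only these, see for example \citet{grundy}. Graphs provide such maps. \citet{friedman} and \citet{chenzhang} count edges of a similarity graph. \citet{sun} add the squared lengths of all edges in a scanning window, and obtain graph spanning ratios (GSR) whose Gaussian null distribution is free of unknown parameters. \citet{papa} extend the ratios to other graphs and distributions.

A window of length $n$ is suited to changes that take about $n$ observations to detect. Since the size of the change is unknown, \citet{sun} run a finite collection of windows and stop when one ratio crosses its threshold. Their analysis of the separation rate treats the windows as given. It leaves open how many are needed, and how much could be gained from other edge weights or another stopping rule.

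For unrestricted tests, minimax separation rates were obtained by \citet{enikeeva}, \citet{liu} and \citet{pilliat}. Online, logarithmically many windows or scales are known to be sufficient \citep{lai95,cws,moen}. The lower bounds in this literature apply to all procedures alike, so they cannot show that many statistics are necessary. \citet{ramdas} relate computation to power for particular distance-based two-sample tests. We know of no earlier lower bound on the delay in terms of the number of quadratic statistics monitored.

We measure a detector by its \emph{delay factor}. This is the worst ratio of its delay to the optimal one, over changes whose optimal delay lies between $n_0$ and $n_1$. With horizon $T$, dimension $d\gg T\log T$ and $n_1/n_0\to\infty$, the best factors are as follows. The theorems give the precise conditions.
\begin{center}
\begin{tabular}{lll}
\hline
The decision may use & Best delay factor & Theorem\\
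\hline
current values of $K$ spanning distances & $(1+o(1))\sqrt{\log(n_1/n_0)/(2K)}$ & \ref{thm:thr}\\
the history of one spanning distance & $\pi/2+o(1)$ & \ref{thm:up}, \ref{thm:main}\\
the history of $K$ spanning distances & $1+K^{-2+o(1)}$ & \ref{thm:K}\\
\hline
\end{tabular}
\end{center}
Thus the GSR rule with a fixed number of windows has an unbounded delay factor, and no choice of weights repairs it. Yet one suitably weighted graph, followed by a univariate scan, serves all window lengths at once. The main contribution is this graph and the proof that its constant $\pi/2$ is the best possible.

Section \ref{sec:method} defines the detectors and gives the algorithm. Section \ref{sec:theory} states the upper and lower bounds, and the Appendix contains the proofs.

\section{Online change-point detection based on weighted graphs}\label{sec:method}

The observations $Y_t\in\mathbb R^d$, $t\in\mathbb Z$, are independent. We test
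\[
H_0:\ Y_t\sim\mathcal N(\mu,\sigma^2I_d)
\qquad\text{against}\qquad
H_1:\ Y_t\sim\mathcal N(\mu+\delta\,1\{t>\tau\},\sigma^2I_d),
\]
and write $\Pm_0$ and $\Pm_{\tau,\delta}$ for the two laws. Monitoring takes place at times $1,\dots,T$. Earlier observations fill the first window. The delays of interest are the integers $n\in[n_0,n_1]$, and we put
\[
\ell_n=\log(T/n),\qquad L=\log(n_1/n_0),\qquad T_0=\sqrt{n_1T}.
\]

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $C$ for absolute constants that may change from line to line. Let $\mathcal H$ be the Hilbert space of real symmetric square-summable arrays $(A_{ij})_{i,j\ge1}$, and let $P_V$ be the orthogonal projection onto a subspace $V$. Finite matrices and vectors are padded with zeros. The vector $\one_k$ is the indicator of $\{1,\dots,k\}$. We put $J_k=\one_k\one_k^\top$, with $J_k=0$ for $k\le0$. Note that $\|J_k\|=k$.

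\begin{definition}[Weighted spanning distance]
Give the edges of the complete graph on $\{1,\dots,M\}$ real weights $w_{ij}$, and let $A$ be its Laplacian. Its spanning distance at time $t$ is
\[
Q_A(t)=\sum_{i<j}w_{ij}\|Y_{t+1-i}-Y_{t+1-j}\|^2=\sum_{i,j}A_{ij}\ip{Y_{t+1-i}}{Y_{t+1-j}}.
\]
\end{definition}

We identify the graph with $A$. A \emph{graph} is therefore any finite symmetric matrix with zero row sums, and $M$ is its window. The weights may depend on $T,d,n_0,n_1$, but not on $t$ or on the data.

The shift $\Sh$ is the isometry of $\mathcal H$ given by $(\Sh A)_{i+1,j+1}=A_{ij}$, with zero first row and column. It satisfies
\[
Q_{\Sh A}(t)=Q_A(t-1),\qquad \ip{\Sh A}{J_k}=\ip{A}{J_{k-1}}.
\]
For a polynomial $c(z)=\sum_jc_jz^j$, the filtered series $\sum_jc_jQ_A(t-j)$ equals $Q_{c(\Sh)A}(t)$. We write $\|c\|_1=\sum_j|c_j|$.

\begin{definition}[Detectors]
A detector is a stopping time $\hat t\in\{1,\dots,T,\infty\}$ of the data. It \emph{uses $K$ graphs} $A_1,\dots,A_K$ if each event $\{\hat t\le t\}$ is determined by $Q_{A_i}(s)$, $i\le K$, $1\le s\le t$. It is a \emph{threshold rule} if, for a fixed Borel set $\mathcal R\subset\mathbb R^K$, it stops at the first $t$ with $(Q_{A_i}(t))_{i\le K}\in\mathcal R$.
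\end{definition}

Algorithm 2 of \citet{sun} is a threshold rule with three graphs per window length: the complete graphs on the window and on its two halves.

\subsection{The harmonic graph}

Fix a window $M$. For $r<M$ let $u_r=\one_r-(r/M)\one_M$ and $U_r=u_ru_r^\top$. For $r\ge M$ let $u_r=0$ and $U_r=0$. The \emph{harmonic graph} is
\[
H=\sum_{r\ge1}\frac{U_r}{r(r+1)},\qquad
Q_H(t)=\sum_{i,j=1}^M\frac{\ip{Y_{t+1-i}-\bar Y}{Y_{t+1-j}-\bar Y}}{\max(i,j)},
\]
where $\bar Y$ is the mean of the current window. Its spanning distance is a weighted sum of squared cumulative sums, in the tradition of \citet{anderson} and \citet{gardner}, and costs $O(Md)$ operations. After a change it drifts almost linearly. Its noise at frequency $\omega$ comes mainly from observations about $1/\omega$ apart, so that a filter applied afterwards can select a window length.

\subsection{Thresholds for the online detection}

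Let $a_j=\binom{2j}{j}4^{-j}$ be the coefficients of $(1-z)^{-1/2}$. They decrease, and for $j,k\ge1$
\begin{equation}\label{eq:a}
a_j\le(\pi j)^{-1/2},\qquad a_j\sim(\pi j)^{-1/2},\qquad \sum_{j<k}a_j=2ka_k\le2\sqrt{k/\pi}.
\end{equation}
Fix a small $\eps>0$ and let $\mathfrak N=\{\lceil n_0(1+\eps)^i\rceil:i\ge0\}\cap[n_0,3n_1]$. A pair $(k,t)$ is \emph{inspected} if $k\in\mathfrak N$, $T_0\le t\le T$, and $t$ is a multiple of $\lceil\eps k\rceil$. Define the filter and the spanning ratio
\begin{gather}
c_k(z)=(1-z)\Big(\sum_{0\le j<k/\eps^3}a_jz^j\Big)\Big(\sum_{0\le j<k}\frac{\sqrt{k-j}}{k}\,z^j\Big),\label{eq:filter}\\
R_k(t)=\frac{d\,\tr H}{\|c_k(\Sh)H\|}\cdot\frac{\sum_jc_{k,j}\,Q_H(t-j)}{Q_H(1)}.\notag
\end{gather}
The thresholds in Algorithm \ref{alg} depend on the scale, as in \citet{dumbgen}.

\begin{algorithm}[h]
\caption{Online detection with one graph}\label{alg}
\begin{algorithmic}
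\FOR{$t=1$ {\bfseries to} $T$}
\STATE Compute and store the number $Q_H(t)$
\IF{$R_k(t)\ge2(1+2\eps)\sqrt{d\ell_k}$ for some inspected pair $(k,t)$}
\STATE {\bfseries return} alarm at time $t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{property}[Pivotal property]
The ratios $R_k(t)$ are invariant under a common translation and rescaling of the observations. Their joint null law does not depend on $(\mu,\sigma)$.
\end{property}

\section{Theoretical properties}\label{sec:theory}

From now on $\sigma=1$. Detectors may use this knowledge, which strengthens the lower bounds. All limits are taken as $T\to\infty$. The first assumption is in force throughout, and the second is used only where stated.

\begin{assumption}[Wide range of delays]\label{as:range}
The quantities $n_0$, $n_1/n_0$, $T/n_1$ and $d/\log T$ tend to infinity. In our constructions $M/n_1\to\infty$, at any rate.
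\end{assumption}

\begin{assumption}[High dimension]\label{as:dim}
$d/(T\log T)\to\infty$.
\end{assumption}

\subsection{Theoretical properties of the spanning distances}

A stopping rule may process the spanning distances in any nonlinear way. We first bound what it can gain by doing so. For a $p\times d$ matrix $X$ write $q_A=\tr(X^\top AX)$. Let $V$ be an $m$-dimensional space of symmetric $p\times p$ matrices, and let $\mathcal F_V=\sigma(q_A:A\in V)$.

\begin{lemma}\label{lem:info}
If $X$ has independent standard normal entries and the symmetric matrix $B$ is orthogonal to $V$, then
$\Var\big(\E[q_B\mid\mathcal F_V]\big)\le Cm\|B\|^2$.
\end{lemma}

Since $\Var q_B=2d\|B\|^2$, the $m$ statistics explain a fraction $O(m/d)$ of any quadratic statistic uncorrelated with them, whatever $p$ is. By comparison, a Gaussian approximation of the whole Gram matrix requires $d\gg p^3$ \citep{bubeck}; see \citet{brennan} for subsets of its entries.

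Let $\Pm^\Theta$ be the law under which the columns of $X$ are independent $\mathcal N(0,(I-\Theta)^{-1})$.

\begin{prop}\label{prop:change}
Let $\Theta$ be symmetric with $\theta=\|\Theta\|\le1/4$, and let $1<q\le2$. For every $F\in\mathcal F_V$,
\[
\Pm^\Theta(F)\le2\Big\{\Pm^0(F)\exp\Big(\frac{qd}{4}(1+8\theta)\|P_V\Theta\|^2\Big)\Big\}^{1-1/q}+C(m\theta^2+d\theta^4).
\]
For an arbitrary event $F$, the bound holds with $\Theta$ in place of $P_V\Theta$ and without the last term.
\end{prop}

\subsection{Quality of the detectors}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Call $(n,\tau,\delta)$ \emph{admissible} if
\[
n_0\le n\le n_1,\qquad T_0\le\tau\le T-T_0,\qquad \|\delta\|^2\ge\Delta_n:=\frac{2\sqrt{d\ell_n}}{n}.
\]

\begin{definition}[Delay factor]
A detector has delay factor $\rho$ if, for all $\mu$ and all admissible $(n,\tau,\delta)$,
\[
\Pm_0(\hat t\le T)\le\alpha,\qquad \Pm_{\tau,\delta}(\hat t\le\tau+\rho n)\ge1-\beta.
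\]
We denote by $\rho_K$ the infimum of the delay factors of detectors that use $K$ graphs, with arbitrary weights and windows. The infimum over all detectors is $\rho_\infty$.
\end{definition}

The order of $\Delta_n$ is the known dense separation rate \citep{pilliat}. Its constant is chosen so that $\rho_\infty\to1$, as we verify below. Hence $n$ is the optimal delay for a change of squared size $\Delta_n$.

\subsubsection{Level and power of the scan}

A change that occurred $k$ steps ago moves the mean of $Q_G$ by $\|\delta\|^2\ip G{J_k}$. The delay is therefore governed by the angle between $G$ and $J_k$.

\begin{prop}\label{prop:scan}
Fix $\eps,\eta\in(0,1]$ and $\rho\in(0,3]$ with $\rho(\eta-\sqrt{3\eps}-2\eps)\ge(1+3\eps)^3$. For $k\in\mathfrak N$ let $G_k$ be a graph with $\|G_k\|=1$ and $\ip{G_k}{J_k}\ge\eta k$. Put $Z_k(t)=Q_{G_k}(t)-d\tr G_k$.
\begin{enumerate}
\item With $\Pm_0$-probability tending to one, $Z_k(t)\le2(1+\eps)\sqrt{d\ell_k}$ for all inspected pairs.
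\item For each admissible $(n,\tau,\delta)$ there is an inspected pair with $k\le t-\tau\le\min(2k,\rho n)$ such that
\[
Z_k(t)\ge2(1+3\eps)\sqrt{d\ell_k}+\eps k\|\delta\|^2
\]
with $\Pm_{\tau,\delta}$-probability tending to one, uniformly in $(n,\tau,\delta)$.
\end{enumerate}
\end{prop}

\begin{lemma}\label{lem:harm}
For fixed small $\eps$, large $T$ and all $k\in\mathfrak N$, the graph $G_k=c_k(\Sh)H/\|c_k(\Sh)H\|$ has trace zero and satisfies $\ip{G_k}{J_k}\ge(2/\pi-C\eps)k$.
\end{lemma}

\begin{theorem}[Power of one graph]\label{thm:up}
For every $\rho>\pi/2$ there is $\eps>0$ such that Algorithm \ref{alg} has delay factor $\rho$ for large $T$. Both of its error probabilities tend to zero.
\end{theorem}

\subsubsection{Minimum delay for one graph}

The angle condition is also necessary. For graphs $A_1,\dots,A_K$, let $V(A_1,\dots,A_K)$ be the closed span in $\mathcal H$ of all shifts $\Sh^jA_i$, $j\ge0$.

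\begin{prop}\label{prop:nec}
Let Assumption \ref{as:dim} hold and fix $K$ and $\rho>0$. If detectors using $A_1,\dots,A_K$ have delay factor $\rho$, then $V=V(A_1,\dots,A_K)$ satisfies
\[
\|P_VJ_k\|\ge(1-o(1))\,k/\rho\qquad\text{uniformly over integers }k\in[\rho n_0,\rho n_1].
\]
\end{prop}

It remains to solve an extremal problem: how close can the shifts of one array come to the squares $J_k$ at all scales?

\begin{lemma}\label{lem:ext}
For every graph $A$ and all integers $h\ge1$, $N\ge2$,
\[
\min_{1\le k\le N}\frac{\|P_{V(A)}J_{hk}\|^2}{(hk)^2}\le\frac4{\pi^2}+\frac{C}{\log N}.
\]
\end{lemma}

\begin{theorem}[Minimum delay]\label{thm:main}
We have $\rho_\infty\to1$. Under Assumption \ref{as:dim}, $\rho_1\to\pi/2$.
\end{theorem}

A condition on the dimension is needed. When the delays are much longer than $d$, the local autocovariances of one series can carry the statistics of many windows.

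\begin{theorem}[Lower dimension]\label{thm:low}
If $d\log^7T\le n_0$, then $\rho_1\to1$.
\end{theorem}

In particular, when $T/n_0$ is at most a power of $\log T$, the limit of $\rho_1$ passes from $1$ to $\pi/2$ at $d=T$, up to logarithmic factors.

\subsubsection{Minimum delay for multiple graphs}

No fixed number of graphs is fully efficient in high dimension. However, the number needed for a given accuracy does not grow with the range of delays.

\begin{theorem}[$K$ graphs]\label{thm:K}
For each fixed $K\ge2$, $\limsup\rho_K\le1+C\log^2K/K^2$, and this bound is achieved by pivotal detectors. Under Assumption \ref{as:dim}, $\liminf\rho_K\ge1+1/(800K^2)$.
\end{theorem}

For threshold rules the number must grow.

\begin{theorem}[Threshold rules]\label{thm:thr}
Suppose that $n_1^2\le M=T^{o(1)}$, $d\ge n_1\log^5T$ and $1\le K=o(L)$. The infimum of the delay factors of threshold rules on $K$ graphs with windows at most $M$ is
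\[
(1+o(1))\sqrt{\frac{\log(n_1/n_0)}{2K}}.
\]
\end{theorem}

In this setting the GSR rule, and every reweighted version of it, needs at least of order $\log(n_1/n_0)$ windows to keep its delay within a constant factor of the optimum.

\section*{Conclusion}

Thresholding spanning distances requires logarithmically many windows. Scanning the history of the harmonic spanning distance requires one, and costs a factor $\pi/2$ in delay that no single graph can improve in high dimension. The results are asymptotic and concern mean changes in isotropic Gaussian noise. The lower bounds do not cover graphs that vary with time or are chosen from the data, such as spanning trees. The exact limit of $\rho_K$ for $K\ge2$, and that of $\rho_1$ between the regimes of Theorems \ref{thm:main} and \ref{thm:low}, remain open.

\appendix
\section{Information in the spanning distances}

\begin{proof}[\bf Proof of Lemma \ref{lem:info}]
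We express the conditional expectation through a Gaussian divergence, a device used for score functions by \citet{gobet}. For a smooth vector field $w$ whose value and derivative grow at most polynomially, put $D^*w=\ip wX-\operatorname{div}w$. Then \citep[Section 1.3]{nualart}
\begin{equation}\label{eq:div}
\E[f\,D^*w]=\E\ip{\nabla f}{w},\qquad \E(D^*w)^2\le\E\|w\|^2+\E\|Dw\|_{\rm HS}^2,
\end{equation}
where $Dw$ is the derivative of $w$.

Assume $\|B\|=1$ and $m\ge1$. If $d<100m$, the claim follows from $\Var q_B=2d$, so let $d\ge100m$. Take an orthonormal basis $A_1,\dots,A_m$ of $V$ and write $A(c)=\sum_kc_kA_k$. Define the random linear map $\Psi c=A(c)X$, and let $\lambda$ be the smallest eigenvalue of $\Gamma=\Psi^*\Psi$.

\emph{Step 1: negative moments of $\lambda$.} For a unit vector $c$, the variable $\|\Psi c\|^2$ is a convex combination of independent $\chi^2_d$ variables. Hence $\E e^{-s\|\Psi c\|^2}\le(1+2s)^{-d/2}$ for $s>0$, and $\E e^{\|\Psi c\|^2/4}\le2^{d/2}$. The first bound gives $\Pm(\|\Psi c\|^2\le xd)\le(ex)^{d/2}$. The second, on a $1/2$-net of the sphere, gives
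\[
\Pm(\|\Psi\|_{\rm op}^2>d/x)\le5^m2^{d/2}e^{-d/(16x)}.
\]
Let $x\le1$. If $\lambda\le xd$ and $\|\Psi\|_{\rm op}^2\le d/x$, then some point of an $x$-net has $\|\Psi c\|^2\le4xd$. Therefore
\[
\Pm(\lambda\le xd)\le(3/x)^m(4ex)^{d/2}+5^m2^{d/2}e^{-d/(16x)}\le(Cx)^{d/4}.
\]
As $d/4\ge25$, it follows that $\|1/\lambda\|_{L^5}\le C/d$.

\emph{Step 2: a vector field with small divergence.} For $\kappa>0$ put
\[
b=\Psi^*(BX),\qquad c=(\Gamma+\kappa I)^{-1}b,\qquad w=\Psi c,\qquad B'=B-A(c).
\]
Then $\|c\|\le\|b\|/\lambda$, $\|w\|^2\le\|b\|^2/\lambda$, $\|B'X\|\le\|BX\|$ and $\|B'\|^2=1+\|c\|^2$. Moreover,
\begin{equation}\label{eq:normal}
\ip{A_kX}{B'X}=\kappa c_k,\qquad k\le m.
\end{equation}
Differentiating in a direction $Z$ gives $Dw[Z]=A(c)Z+\Psi\,Dc[Z]$, where
\[
\big((\Gamma+\kappa I)Dc[Z]\big)_k=\ip{Z}{(A_kB'+B'A_k)X}.
\]
Since $\|\Psi(\Gamma+\kappa I)^{-1}\|_{\rm op}^2\le1/\lambda$, we obtain
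\[
\|w\|^2+\|Dw\|^2_{\rm HS}\le\frac{\|b\|^2}{\lambda}+\frac{2d\|b\|^2}{\lambda^2}
+\frac4\lambda\Big\{m\|BX\|^2+\Big(1+\frac{\|b\|^2}{\lambda^2}\Big)\sum_k\|A_kX\|^2\Big\}.
\]
The quadratic form $b_k=\tr(X^\top A_kBX)$ has mean $d\ip{A_k}B=0$ and variance at most $2d$. By the equivalence of moments of Gaussian polynomials, $\|b\|^2$, $m\|BX\|^2$ and $\sum_k\|A_kX\|^2$ have $L^5$ norms at most $Cmd$. H\"older's inequality, Step 1 and \eqref{eq:div} give $\E(D^*w)^2\le C(m+m^2/d)\le Cm$, uniformly in $\kappa$.

\emph{Step 3: conditioning.} Let $\mathbf q=(q_{A_k})_{k\le m}$ and $f\in C_c^\infty(\mathbb R^m)$. We have $D^*(BX)=q_B-\E q_B$ and $\nabla q_{A_k}=2A_kX$. By \eqref{eq:div} and \eqref{eq:normal},
\[
\E[f(\mathbf q)(q_B-\E q_B)]=\E[f(\mathbf q)D^*w]+2\kappa\,\E\ip{(\nabla f)(\mathbf q)}{c}.
\]
Letting $\kappa\to0$ bounds the left side by $C\sqrt m\,\|f(\mathbf q)\|_{L^2}$. The variables $f(\mathbf q)$ are dense in $L^2(\mathcal F_V)$, which proves the lemma.
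\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:change}]
The likelihood ratio of $\Pm^\Theta$ to $\Pm^0$ is $\det(I-\Theta)^{d/2}e^{q_\Theta/2}$. If $\Theta$ has eigenvalues $x_i$, the logarithm of its $q$-th moment is
\[
\frac d2\sum_i\sum_{r\ge2}\frac{q^r-q}{r}\,x_i^r\le\frac d4\,q(q-1)(1+8\theta)\|\Theta\|^2,
\]
where we used $(q^r-q)/r\le q(q-1)2^{r-2}$ for $r\ge3$. H\"older's inequality gives the claim for arbitrary events.

Apply this bound to $\Theta_0=P_V\Theta$. It remains to compare $\Pm^\Theta$ with $\Pm^{\Theta_0}$ on $\mathcal F_V$. Put $B=\Theta-\Theta_0$ and $\Theta_x=\Theta_0+xB$ for $0\le x\le1$, so that $\|B\|,\|\Theta_x\|\le\theta$. Under $\Pm^{\Theta_x}$, standardizing $X$ replaces each matrix $A$ by $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$, with $\Sigma=(I-\Theta_x)^{-1}$. For $A\in V$,
\[
|\ip{\tilde A}{\tilde B}|=|\ip{A}{\Sigma B\Sigma-B}|\le C\theta^2\|\tilde A\|.
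\]
Thus $\tilde B$ is the sum of an element of $\tilde V$ of norm at most $C\theta^2$ and an element of $\tilde V^\perp$ of norm at most $C\theta$. By Lemma \ref{lem:info}, the standard deviation of $\E[q_B\mid\mathcal F_V]$ under $\Pm^{\Theta_x}$ is at most $\zeta=C(\sqrt d\,\theta^2+\sqrt m\,\theta)$. Hence
\[
\frac{d}{dx}\Pm^{\Theta_x}(F)=\tfrac12\operatorname{Cov}(1_F,q_B)\le\tfrac12\,\zeta\,\Pm^{\Theta_x}(F)^{1/2}.
\]
Integration gives $\Pm^\Theta(F)^{1/2}\le\Pm^{\Theta_0}(F)^{1/2}+\zeta/4$. Squaring completes the proof.
\end{proof}

\section{Upper bounds}

For a standard normal vector $\xi$ and a symmetric matrix $A$,
\begin{equation}\label{eq:tail}
\Pm\big(\xi^\top A\xi-\tr A>2\|A\|\sqrt x+2\|A\|_{\rm op}\,x\big)\le e^{-x},\qquad x>0.
\end{equation}
This is the bound of \citet[Lemma 1]{laurent}. It holds for eigenvalues of both signs, because $\log\E e^{s(\xi_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. Also, for a graph $G$ with $\|G\|=1$, direct calculation under $\Pm_{\tau,\delta}$ gives
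\begin{equation}\label{eq:mom}
\E Q_G(\tau+j)=d\tr G+\|\delta\|^2\ip{G}{J_j},\qquad \Var Q_G(\tau+j)\le2d+4j\|\delta\|^2.
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:scan}]
Apply \eqref{eq:tail} with $x=(1+\eps)\ell_k=o(d)$. For large $T$, the first claim fails with probability at most
\[
\sum_{k\in\mathfrak N}\frac{T}{\eps k}\Big(\frac kT\Big)^{1+\eps}=O\big((n_1/T)^\eps\big)\to0.
\]
For the second claim, take the largest $k\in\mathfrak N$ with $(1+\eps)k\le\rho n$. Then $k\ge\rho n/(1+2\eps)^2\ge n$. Let $t$ be the first time from $\tau+k$ onward at which $k$ is inspected. Then $j=t-\tau\le(1+\eps)k$, so $\|J_j-J_k\|\le\sqrt{3\eps}\,k$.

Put $\Lambda=k\|\delta\|^2$, which is at least $2\rho(1+2\eps)^{-2}\sqrt{d\ell_k}$. By \eqref{eq:mom} and Chebyshev's inequality, $Z_k(t)\ge(\eta-\sqrt{3\eps}-\eps)\Lambda$ outside an event of probability $(2d+8\Lambda)/(\eps\Lambda)^2$. This probability tends to zero uniformly. The condition on $\eps$ finishes the proof.
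\end{proof}

The next lemma shows that centering and truncating the window have a negligible effect.

\begin{lemma}\label{lem:center}
We have $\|\Sh^jJ_r-J_r\|\le3\sqrt{jr}$. If $c$ has degree at most $D$ and $c(1)=0$, then
\[
\|c(\Sh)(U_r-J_r)\|\le9\|c\|_1\,r\min\big(\sqrt{r/M},\sqrt{D/r}\big),\qquad r\ge1.
\]
\end{lemma}

\begin{proof}
Use $\|uu^\top-vv^\top\|\le(\|u\|+\|v\|)\|u-v\|$. Since $\|u_r\|\le\sqrt r$ and $\|u_r-\one_r\|\le r/\sqrt M$, we have $\|U_r-J_r\|\le2r\sqrt{r/M}$. A shift by $j$ places moves $\one_r$ by at most $\sqrt{2j}$ and $u_r$ by at most $2\sqrt{2j}$. This gives the first assertion and $\|\Sh^jU_r-U_r\|\le6\sqrt{jr}$. Finally, $c(\Sh)=\sum_jc_j(\Sh^j-I)$.
\end{proof}

For an array $A$ and $|z|=1$, let $\hat A(z)$ be the vector of generating functions of its diagonals:
\[
\hat A(z)_l=\sum_{u\ge0}A_{u+1,\,u+1+|l|}\,z^u,\qquad l\in\mathbb Z.
\]
The shift multiplies $\hat A$ by $z$. By Parseval's identity $\ip AB=\oint\ip{\hat A}{\hat B}$, where $\oint$ is the average over the unit circle.

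\begin{proof}[\bf Proof of Lemma \ref{lem:harm}]
Write \eqref{eq:filter} as $c(z)=(1-z)a^{(N)}(z)p(z)$, where $N=\lceil k/\eps^3\rceil$ and $a^{(N)}(z)=\sum_{j<N}a_jz^j$. The trace vanishes because $c(1)=0$. The degree of $c$ is at most $D=3k/\eps^3$, and
\[
\|c\|_1\le\|a^{(N)}\|_1\|(1-z)p\|_1\le C\sqrt{N/k}=O(1).
\]
Let $H_\infty=\sum_rJ_r/(r(r+1))$, the array with entries $1/\max(i,j)$. Summing Lemma \ref{lem:center} over $r$, with a split at $r=\sqrt{DM}$, gives
\[
\|c(\Sh)(H-H_\infty)\|\le C\|c\|_1(D/M)^{1/4}\to0.
\]
It therefore suffices to treat $c(\Sh)H_\infty$.

\emph{Signal.} We have $\ip{H_\infty}{J_r-J_{r-1}}=2-1/r$. Since $N\ge k$, \eqref{eq:a} yields
\begin{equation}\label{eq:signal}
\ip{c(\Sh)H_\infty}{J_k}=\sum_{i=1}^k\frac{\sqrt i}{k}\sum_{r=1}^ia_{i-r}\Big(2-\frac1r\Big)\sim\sum_{i=1}^k\frac{\sqrt i}k\cdot4\sqrt{\frac i\pi}\sim\frac{2k}{\sqrt\pi}.
\end{equation}

\emph{Spectrum.} For $z\ne1$ we have $\hat H_\infty(z)_l=\phi_{|l|+1}$, where
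\[
\phi_r=\sum_{u\ge0}\frac{z^u}{u+r}=\int_0^1\frac{x^{r-1}}{1-zx}\,dx.
\]
For fixed $z$ we have $\phi_r=O(1/r)$, and $\phi_r-z\phi_{r+1}=1/r$. Summation by parts gives
\begin{align*}
\sum_{r\ge1}|\phi_r|^2&=\sum_{r\ge1}r\big(|\phi_r|^2-|\phi_{r+1}|^2\big)=\sum_{r\ge1}\operatorname{Re}(\phi_r+z\phi_{r+1})\\
&=\sum_{r\ge1}\int_0^1x^{r-1}\frac{1-x^2}{|1-zx|^2}\,dx=\int_0^1\frac{(1+x)\,dx}{(1-x)^2+x|1-z|^2}.
\end{align*}
With $y=(1-x)/\sqrt x$, the last integral becomes $\int_0^\infty2\sqrt x\,(y^2+|1-z|^2)^{-1}dy\le\pi/|1-z|$. Hence $\|\hat H_\infty(z)\|^2\le2\pi/|1-z|$.

\emph{Noise.} With $g(z)=|1-z|^{1/2}|a^{(N)}(z)|$ we conclude that
\[
\|c(\Sh)H_\infty\|^2\le2\pi\oint g^2|p|^2.
\]
Put $v=N|1-z|$. By \eqref{eq:a}, $g\le2\sqrt v$. By Abel's inequality $|\sum_{j\ge N}a_jz^j|\le2a_N/|1-z|$, so also $g\le1+2/\sqrt v$. Thus $g\le3$ everywhere, and $g\le1+2\eps$ outside an arc of length $C/(\eps^2N)\le C\eps/k$. Moreover $|p|^2\le k$ and $\oint|p|^2=(k+1)/(2k)$. It follows that $\|c(\Sh)H_\infty\|^2\le\pi+C\eps$ for large $T$. Together with \eqref{eq:signal}, this proves the lemma.
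\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:up}]
We may assume $\rho\le3$. For small $\eps$, Proposition \ref{prop:scan} applies to the graphs of Lemma \ref{lem:harm}. The filters have degree $O(n_1)=o(T_0)$, so they use only values $Q_H(s)$ with $s\ge1$. We have $R_k(t)=Z_k(t)/\hat\sigma^2$, where $\hat\sigma^2=Q_H(1)/(d\tr H)$. Since $H$ is positive semidefinite, $\hat\sigma^2$ has mean $1$ and variance at most $2/d$. The threshold of the algorithm lies between the two bounds of the proposition, with a fixed relative margin, and the result follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:K}, upper bound]
Since $\rho_K\le\rho_1$, we may assume that $K$ exceeds a large constant. Take the largest $N=2^p$ with $16pN\le K$, so that $N\ge K/(C\log K)$. We use the $16pN$ graphs
\[
A_{g,e}=\sum_{r\in\{g2^eN^{8s}:\ s\ge0\}}\frac{U_r}{r},\qquad g\in\{iN,\ iN-1:N\le i<2N\},\quad0\le e<8p.
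\]

\emph{Step 1: extracting one window.} Let $l\in[N^4,3n_1]$ be one of the lengths $r$ occurring in $A=A_{g,e}$. Write $\mathsf B_v=v^{-1}\sum_{j<v}\Sh^j$. Shifts of $J_r$ that are at least $r$ apart are orthogonal. Together with Lemma \ref{lem:center}, this gives
\[
\|\mathsf B_vJ_r\|\le r\sqrt{2r/v},\qquad\|\mathsf B_vJ_r-J_r\|\le3r\sqrt{v/r}.
\]
Let $c(\Sh)=\mathsf B_{\lceil l/N^4\rceil}-\mathsf B_{lN^4}$. Then $\|c(\Sh)J_l-J_l\|/l\le CN^{-2}$, while $\|c(\Sh)J_r\|/r\le CN^{2-4s}$ for $r=lN^{\pm8s}$, $s\ge1$. By Lemma \ref{lem:center}, replacing every $J_r/r$ by $U_r/r$ costs at most $C(lN^4/M)^{1/4}=o(1)$ in total. Therefore
\begin{equation}\label{eq:extract}
\|l\,c(\Sh)A-J_l\|\le Cl/N^2,\qquad\tr\big(c(\Sh)A\big)=0.
\end{equation}

\emph{Step 2: intermediate lengths.} For $k\in\mathfrak N$ choose a power of two $h$ with $N^2h\le k<2N^2h$. Write $\lfloor k/h\rfloor=iN+q$ with $0\le q<N$, and put $l=iNh$. Step 1 applies to both $l$ and $l-h$. The array
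\[
\tilde J=\Sh^{qh}J_l+\sum_{0\le j<q}\Sh^{jh}\big(J_l-\Sh^hJ_{l-h}\big)
\]
is the indicator of a subset of $\{1,\dots,l+qh\}^2$. It misses only entries with one index at most $qh$ and the other above $l$. Since $0\le k-l-qh<h$,
\[
\|\tilde J-J_k\|^2\le2(qh)^2+2hk\le4k^2/N^2.
\]
Replace each of the at most $2N$ terms of $\tilde J$ using \eqref{eq:extract}. This gives a graph $G$ of trace zero with $\|G-J_k\|\le Ck/N$, built from shifts of length $O(k)$. Hence $\ip G{J_k}\ge(1-C/N^2)^{1/2}k\|G\|$. We conclude as in Theorem \ref{thm:up}, computing $\hat\sigma^2$ from any one of the positive semidefinite graphs $A_{g,e}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:low}]
The lower bound follows from $\rho_1\ge\rho_\infty$ and Theorem \ref{thm:main}. Fix $\rho\in(1,3]$, and choose $\eta<1$ and $\eps$ as in Proposition \ref{prop:scan}. Write $\mathfrak N=\{k_1,\dots,k_N\}$, where $N=O(\log T)$, and put $D=\lceil d\log^6T\rceil=o(n_0)$. Choose greedily positive even integers $x_1<y_1<\dots<x_N<y_N=O(N^3)$ whose positive differences are all distinct. Define
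\begin{gather*}
\xi_t=Y_t-Y_{t-1},\qquad W_i(t)=k_i^{-1/2}\sum_j(u_{k_i})_j\,Y_{t+1-j},\\
Q(t)=\sum_{i=1}^N\ip{\xi_{t-x_i}+\xi_{t-y_i}}{W_i(t-4D)}.
\end{gather*}
As a sum of inner products of contrasts, $Q$ is the spanning distance of one graph. With $s_i=y_i-x_i$, form the local autocovariance
\[
\hat Q_i(t)=\frac1{2D}\sum_{0\le j<D}Q(t-2j)\,Q(t-2j-s_i).
\]

Suppose that there is no change, or that $\tau\le t-4D$, and condition on the data up to time $t-4D$. All vectors $W$ entering $\hat Q_i(t)$ are then fixed. The vectors $\xi$ entering it have indices of the same parity, and they are independent $\mathcal N(0,2I_d)$. Since $s_i$ occurs only once as a difference, the conditional mean of $\hat Q_i(t)$ is
\[
\frac1D\sum_{0\le j<D}\ip{W_i(t-2j-4D)}{W_i(t-2j-s_i-4D)}=Q_{G_i}(t)
\]
for a graph $G_i$. The estimates in the proof of Lemma \ref{lem:center} give
\[
\|G_i-J_{k_i}/k_i\|\le C\big(\sqrt{D/n_0}+\sqrt{n_1/M}\big)\to0.
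\]

Let $v$ be the largest squared norm of the vectors $W$ involved. The values of $Q$ in $\hat Q_i(t)$ form a sum of $2N$ conditionally centered Gaussian vectors, each with independent coordinates of variance at most $2v$. Their covariance matrix thus has operator norm at most $8N^2v$. By \eqref{eq:tail}, outside an event of probability $2T^{-2}$,
\[
|\hat Q_i(t)-Q_{G_i}(t)|\le CN^2v\sqrt{\log T/D}=O\big(v/\sqrt{d\log T}\big).
\]
Since $d\gg\log T$, with probability tending to one we have $v\le2d$ at all inspected pairs under $\Pm_0$. Likewise $v\le4d+4k\|\delta\|^2$ at the pair in part 2 of Proposition \ref{prop:scan}, where $t-\tau\ge n_0\ge4D$. The errors are $o(\sqrt d)$ and $o(\sqrt d+k\|\delta\|^2)$ respectively, which is within the margins of that proposition. Hence the scan of $(\hat Q_i(t)-d\tr G_i)/\|G_i\|$ with thresholds $2(1+2\eps)\sqrt{d\ell_{k_i}}$ has delay factor $\rho$.
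\end{proof}

\section{Minimum delay}

\begin{proof}[\bf Proof of Proposition \ref{prop:nec}]
Fix $\eps\in(0,1)$ and an integer $k\in[\rho n_0,\rho n_1]$, and put $n=\lfloor k/\rho\rfloor$. Let $\bar\Pm_\tau$ be the mixture of $\Pm_{\tau,\delta}$ with $\mu=0$ and $\delta\sim\mathcal N(0,sI_d)$, where $s=(1+\eps)\Delta_n/d$. Then $\|\delta\|^2\ge\Delta_n$ with probability tending to one. An alarm by time $\tau$ has probability at most $\alpha$, so for all $\tau\in[T_0,T-T_0]$,
\begin{equation}\label{eq:power}
\bar\Pm_\tau(\tau<\hat t\le\tau+k)\ge1-\alpha-\beta-o(1).
\end{equation}

For $1\le j\le k$, let $X$ have rows $Y_{\tau+j},Y_{\tau+j-1},\dots$, as many as needed. Under $\bar\Pm_\tau$ its columns are independent $\mathcal N(0,I+sJ_j)$. Its law is therefore $\Pm^\Theta$, with
\[
\Theta=\frac{sJ_j}{1+sj},\qquad\theta\le sk\le8\rho\sqrt{\log T/d}\to0.
\]
Let $V'$ be an $m$-dimensional space of graphs with $\|P_{V'}J_j\|\le(1-\eps)k/\rho$. Then
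\[
\tfrac d4\|P_{V'}\Theta\|^2\le\big((1-\eps^2)^2+o(1)\big)\ell_n.
\]
Take $q=1+\eps^2$ in Proposition \ref{prop:change}. For large $T$, every event $F$ determined by $Q_A(\tau+j)$, $A\in V'$, satisfies
\begin{equation}\label{eq:key}
\bar\Pm_\tau(F)\le2\big\{\Pm_0(F)\,e^{(1-\eps^2)\ell_n}\big\}^{\eps^2/2}+\frac Cd\big(m\rho^2\log T+\rho^4\log^2T\big).
\end{equation}

Now suppose that $\|P_VJ_k\|\le(1-\eps)k/\rho$. Following \citet{lai98}, we place the change where a false alarm is least likely. At least $T/(2k)$ values of $\tau\in[T_0,T-T_0]$ give disjoint events $F=\{\tau<\hat t\le\tau+k\}$. One of them has $\Pm_0(F)\le2k/T\le4\rho e^{-\ell_n}$. This event is determined by the spanning distances at time $\tau+k$ of the shifts $\Sh^uA_i$, $u<\tau+k$. These span a space $V'\subset V$ with $m\le KT$. By Assumption \ref{as:dim}, the right side of \eqref{eq:key} tends to zero uniformly in $k$. This contradicts \eqref{eq:power}.
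\end{proof}

We next use the Wold decomposition of $V=V(A_1,\dots,A_K)$. Since $V=\operatorname{span}(A_1,\dots,A_K)+\Sh V$, the space $V\ominus\Sh V$ has an orthonormal basis $(E_i)$ with at most $K$ elements. Since $\Sh$ is an isometry and $\bigcap_j\Sh^j\mathcal H=\{0\}$, the arrays $\Sh^jE_i$, $j\ge0$, form an orthonormal basis of $V$.

\begin{proof}[\bf Proof of Lemma \ref{lem:ext}]
We may assume $A\ne0$. Let $(\Sh^jE)_{j\ge0}$ be the above basis of $V=V(A)$. Put $x_i=\ip E{J_i}$, so that $\|P_VJ_k\|^2=\sum_{i\le k}x_i^2$. Denote the minimum in the lemma by $\eta^2\le1$.

\emph{Step 1: blocks of length $h$.} Put $E'=h^{-1/2}\sum_{i<h}\Sh^iE$ and $m_k=\ip{E'}{J_{hk}}/h$. The arrays $\Sh^{hj}E'$ are orthonormal, and $\sqrt h\,m_k$ is the mean of $x_i$ over $h(k-1)<i\le hk$. Decomposing the sum of squares within each block gives
\[
\sum_{i\le hk}x_i^2\le h^2\sum_{j\le k}m_j^2+\frac1h\sum_{s=1}^{h-1}\sum_{i\le hk}(x_i-x_{i-s})^2.
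\]
The last inner sum equals $\|P_V(J_{hk}-J_{hk-s})\|^2\le2hks$. Hence $\sum_{j\le k}m_j^2\ge\eta^2k^2-k$ for all $k\le N$. Summation by parts yields
\begin{equation}\label{eq:below}
\sum_{k\le N}\frac{m_k^2}{k^2}\ge\sum_{k\le N}\frac{\eta^2(2k-1)-1}{k^2}\ge2\eta^2\log N-C.
\end{equation}

\emph{Step 2: differences of order one half.} We use partial sums of $(1-z)^{-1/2}$, as \citet{landau} did for bounded power series. Define $b_k$ by $\sum_kb_kz^k=(1-z)^{1/2}\sum_km_kz^k$. For every $n\ge1$ and $k\le n$,
\[
b_k=\sum_{j<k}a_j(m_{k-j}-m_{k-j-1})=\Big\langle\sum_{j<n}a_j\Sh^{hj}E',\ \frac{J_{hk}-J_{h(k-1)}}h\Big\rangle.
\]
The arrays in the second slot are orthogonal, with squared norms $2k-1$. Bessel's inequality and \eqref{eq:a} give
\begin{equation}\label{eq:bessel}
\sum_{k\le n}\frac{b_k^2}{2k}\le\sum_{j<n}a_j^2\le\frac{\log n}\pi+2.
\end{equation}
Summing over dyadic ranges, we also get $\sum_{k\ge1}b_k^2k^{-3/2}\le C$.

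\emph{Step 3: inversion.} This step is a discrete form of Hardy's inequality for fractional integrals \citep[Chapter IX]{hardy}. We have $m_k=\sum_{j=1}^ka_{k-j}b_j$. By the Cauchy--Schwarz inequality and \eqref{eq:a},
\[
m_k^2\le2\sqrt{k/\pi}\sum_{j=1}^ka_{k-j}b_j^2.
\]
Moreover,
\[
\sum_{k\ge j}\frac{a_{k-j}}{k^{3/2}}\le j^{-3/2}+\int_0^\infty\frac{dx}{\sqrt{\pi x}\,(j+x)^{3/2}}=j^{-3/2}+\frac2{\sqrt\pi\,j}.
\]
Together with \eqref{eq:bessel}, these bounds give
\[
\sum_{k\le N}\frac{m_k^2}{k^2}\le\frac4\pi\sum_{j\le N}\frac{b_j^2}j+C\le\frac8{\pi^2}\log N+C.
\]
Comparison with \eqref{eq:below} proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Suppose that, along a subsequence, detectors using one graph have a fixed delay factor $\rho$. Apply Lemma \ref{lem:ext} with $h=\lceil\rho n_0\rceil$ and $N=\lfloor\rho n_1/h\rfloor\to\infty$. Proposition \ref{prop:nec} then gives $1/\rho^2\le4/\pi^2$. With Theorem \ref{thm:up}, this proves $\rho_1\to\pi/2$.

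For an unrestricted detector with a fixed factor $\rho<1$, repeat the proof of Proposition \ref{prop:nec} with $\eps=1-\rho$, so that $\|J_k\|=(1-\eps)k/\rho$. The likelihood ratio depends only on the $k$ observations after the change. The second statement of Proposition \ref{prop:change} therefore gives \eqref{eq:key} without its last term, and the same contradiction follows under Assumption \ref{as:range} alone. Thus $\liminf\rho_\infty\ge1$. Letting $K\to\infty$ in the upper bound of Theorem \ref{thm:K} gives $\limsup\rho_\infty\le1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:K}, lower bound]
Suppose that a fixed factor $\rho$ is attained along a subsequence, and let $V=V(A_1,\dots,A_K)$ and $h=\lceil\rho n_0\rceil$. For $1\le i\le2K$ put
\[
B_i=J_{(2i+1)h}-J_{2ih}-\Sh^h\big(J_{2ih}-J_{(2i-1)h}\big).
\]
This is the indicator of the entries with one index in $[1,h]$ and the other in $(2ih,(2i+1)h]$, so $\|B_i\|^2=2h^2$. The arrays $B_i$ occupy disjoint sets of diagonals and carry the same sequences on them. For each $z$, the vectors $\hat B_i(z)$ are therefore orthogonal and have equal norms.

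If $E$ has orthonormal shifts, then $\|\hat E(z)\|=1$ almost everywhere. Two applications of Bessel's inequality give
\[
\sum_{i}\sum_{j\ge0}\ip{\Sh^jE}{B_i}^2\le\oint\sum_i|\ip{\hat E}{\hat B_i}|^2\le\oint\|\hat B_1\|^2=2h^2.
\]
By the Wold decomposition, $\sum_i\|P_VB_i\|^2\le2Kh^2$. Hence $\dist(B_i,V)\ge h$ for some $i$. Since $\Sh V\subset V$, one of the arrays $J_k$ in the definition of $B_i$ satisfies
\[
\dist(J_k,V)\ge h/4\ge k/(20K).
\]
For large $T$ this $k$ lies in $[\rho n_0,\rho n_1]$. Proposition \ref{prop:nec} gives $\rho^{-2}\le1-1/(400K^2)$, and the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:thr}]
Fix $\eps\in(0,1/4)$.

\emph{Lower bound.} Suppose that a threshold rule has factor $\rho=(1-2\eps)\sqrt{L/(2K)}$. Let $F_t$ be the event that its vector of spanning distances lies in $\mathcal R$ at time $t$. Under $\Pm_0$ all $F_t$ have the same probability, and $F_M,F_{2M},\dots$ are independent. The level constraint thus gives $\Pm_0(F_t)=O(M/T)\le T^{-1+o(1)}$.

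Let $V'=\operatorname{span}(A_1,\dots,A_K)$ and $g_k=\max_{j\le k}\|P_{V'}J_j\|$. Suppose that $g_k\le(1-\eps)k/\rho$ for some $k\in[\rho n_0,\rho n_1]$. The derivation of \eqref{eq:key} remains valid for the present growing $\rho$, since $\rho^2\log T/d\to0$. As $K,\rho^2\le\log T$, we obtain
\[
\sum_{j=1}^k\bar\Pm_\tau(F_{\tau+j})\le\rho n_1\Big(T^{-\eps^4/2+o(1)}+\frac{C\log^4T}d\Big)\to0.
\]
This contradicts \eqref{eq:power}. Hence $g_k\ge(1-\eps)k/\rho$ for all $k$ from $k_0=\lceil\rho n_0\rceil$ to $k_1=\lfloor\rho n_1\rfloor$.

The arrays $J_j-J_{j-1}$ are orthogonal with squared norms $2j-1$, and $\dim V'\le K$. Therefore
\[
\sum_j\frac{(g_j-g_{j-1})^2}{2j}\le\sum_j\frac{\|P_{V'}(J_j-J_{j-1})\|^2}{2j-1}\le K.
\]
By the Cauchy--Schwarz inequality,
\[
\frac{1-\eps}\rho(L-C)\le\sum_{k=k_0}^{k_1}\frac{g_k}{k(k+1)}\le\sum_{j\le k_1}\frac{g_j-g_{j-1}}{\max(j,k_0)}\le\sqrt{K(2L+C)}.
\]
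This is false for large $L$, by the choice of $\rho$.

\emph{Upper bound.} Let $\rho=(1+4\eps)\sqrt{L/(2K)}$ and $x_i=\rho n_0e^{iL/K}$. For $1\le i\le K$, let $B_i$ have the entry $1/r$ at each position whose larger index $r$ lies in $(\eps x_{i-1},x_i]$, and zero elsewhere. If $\rho n\in[x_{i-1},x_i]$ and $k=\lfloor\rho n\rfloor$, then
\[
\|B_i\|^2=(2+o(1))L/K,\qquad\ip{B_i}{J_k}\ge(2-2\eps-o(1))\rho n.
\]
Let $\Pi=I_M-J_M/M$. Since $M\ge n_1^2$, we have $\|\Pi B_i\Pi-B_i\|\le2\|B_i\|\sqrt{\rho n_1/M}\to0$. The graph $A_i=\Pi B_i\Pi/\|\Pi B_i\Pi\|$ thus satisfies $\ip{A_i}{J_k}\ge(1+2\eps)n$ for large $T$.

Stop when $Q_{A_i}(t)-d\tr A_i\ge2(1+\eps)\sqrt{d\log T}$ for some $i$. By \eqref{eq:tail}, a false alarm has probability at most $KT^{-\eps}\to0$. Under an admissible change, \eqref{eq:mom} and $\ell_n\sim\log T$ show that the mean at time $\tau+k$ exceeds the threshold by at least $\eps n\|\delta\|^2/2$. The variance is at most $2d+4\rho n\|\delta\|^2=o(n^2\|\delta\|^4)$. Chebyshev's inequality completes the proof.
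\end{proof}

\end{document}
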